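\documentclass[conference,a4paper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\PX}{\mathcal{P(X)}}
\newcommand{\PY}{\mathcal{P(Y)}}
\newcommand{\PYX}{\mathcal{P(Y|X)}}
\newcommand{\RM}{R_{\rm M}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\av}[2]{\langle #1,#2\rangle}

\begin{document}

\title{An elementary proof of the parametric expression for the inverse of Marton's error exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a discrete memoryless source with finite alphabets and a finite-valued distortion measure, Jitsumatsu expressed the inverse function of Marton's error exponent as an optimization over two scalar parameters. His proof combines Lagrange duality for the distortion constraint, Sion's minimax theorem, and a further duality argument for the divergence constraint. We replace all three by one lemma, whose proof is to minimize an exponential moment and differentiate at the minimizer. No minimax, separation, or duality theorem is invoked. The argument covers every source distribution, every distortion level, and every finite nonnegative exponent, with no separate treatment of boundary cases.
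\end{abstract}

\section{Introduction}
Consider a binary source with $P(0)=\theta\in(0,1/2)$ under Hamming distortion. Suppose that the probability of exceeding a distortion level $\Delta\le 1/2$ must decay with exponent $E>0$. The code then has to cover the empirical distributions within divergence $E$ of $P$, and the required rate is
\begin{align}
\max\{h(\theta_E)-h(\Delta),\,0\}.
\end{align}
Here $h$ is the binary entropy function,\footnote{All logarithms are natural.} and $\theta_E$ is the largest value of $q(0)\le 1/2$ subject to $D(q\|P)\le E$. The hardest source $q$ is thus found by tilting $P$ toward the uniform distribution.

For a general source, the trade-off between rate and exponent was determined by Marton~\cite{Marton}, but the hardest source is more difficult to locate. Ahlswede~\cite{Ahlswede} found a rate distortion function that is not quasi-concave in the source distribution, and deduced that Marton's exponent can jump. Blahut's exponent~\cite{Blahut74}, which Arimoto's algorithm~\cite{Arimoto} computes, gives only its lower convex envelope~\cite{ArikanMerhav}.

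Jitsumatsu~\cite[Theorem~2]{J} obtained an exact two-parameter expression for the inverse of Marton's exponent. His derivation has three duality steps, one of which is Sion's minimax theorem~\cite{Sion}. It is the only proof that we know.\footnote{The expression is restated in the expanded version~\cite{J2}, whose proof we have not been able to consult. Our comparisons refer to~\cite{J}.} Ye et al.~\cite{Ye} later gave a different reformulation, which starts from the dual of the rate distortion problem and leads to a faster algorithm. Earlier, Rezaei et al.~\cite{Rezaei} had arrived at a tilted worst-case source and a formula with the same ingredients, but with the two parameters optimized in the opposite order.

This paper contributes a short, self-contained proof of Jitsumatsu's theorem in its original finite-alphabet setting. We minimize a single exponential moment of $P$ and tilt $P$ at the minimizer. One first-order condition shows that the tilted source meets the divergence constraint, and another shows that it needs a high rate. The same lemma, applied on a two-point set, produces the multiplier for the distortion constraint. The device of minimizing an exponential moment is classical, and its sources are given after Lemma~\ref{lem:tilt}. What we add is the reduction of the whole theorem to it.

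\section{The error exponent and its inverse function}
Let the source alphabet $\mathcal X$ and the reconstruction alphabet $\mathcal Y$ be finite, and let $d:\mathcal X\times\mathcal Y\to[0,\infty)$ be a distortion measure. We write $\PX$ and $\PY$ for the sets of distributions, $\PYX$ for the set of channels, and $\av{q}{f}=\sum_x q(x)f(x)$. For $q\in\PX$ and $W\in\PYX$, put $d(q,W)=\sum_{x,y}q(x)W(y|x)d(x,y)$. The rate distortion function is
\begin{align}
R(\Delta|q)=\min_{W:\,d(q,W)\le\Delta} I(q,W),
\end{align}
with the value $+\infty$ if no channel is feasible. The only outside facts that we use are the nonnegativity of the divergence $D(\cdot\|\cdot)$ and the continuity and convexity of the mutual information $I(q,W)$ in $W$~\cite[Chapter~2]{CT}.

Marton's exponent for a source $P\in\PX$ at rate $R$ is the least value of $D(q\|P)$ subject to $R(\Delta|q)\ge R$. Its inverse is the rate-reliability-distortion function of Haroutunian et al.~\cite{HM,HH},
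\begin{align}
\RM(E|\Delta,P)=\sup_{q:\,D(q\|P)\le E}R(\Delta|q).
\end{align}
This is usually written as a maximum, but we shall not need a maximizer. The following functions are those of~\cite{J}.

\begin{definition}
For $\mu,\nu\ge0$ and $p\in\PY$, let
\begin{align}
G^{(\mu,\nu)}(p|P)&=\max_{q\in\PX}\Big[-\mu D(q\|P)\notag\\
&\quad-\sum_x q(x)\log\sum_y p(y)\e^{-\nu d(x,y)}\Big],\label{eq:G}\\
G^{(\mu,\nu)}(P)&=\min_{p\in\PY}G^{(\mu,\nu)}(p|P).
\end{align}
The divergence term is absent when $\mu=0$.
\end{definition}

These quantities are finite, and the choice $q=P$ shows that they are nonnegative.

\section{Main Result}
Fix $P\in\PX$ and real numbers $E,\Delta\ge0$. The proof has three steps. The two lemmas are proved in Section~\ref{sec:proofs}.

\subsubsection{Two standard identities}
For $\nu\ge0$, $p\in\PY$, and $q\in\PX$, set
\begin{align}
\jmath_{\nu,p}(x)&=-\log\sum_y p(y)\e^{\nu(\Delta-d(x,y))},\\
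L(\nu,q)&=\min_{W}\big[I(q,W)+\nu(d(q,W)-\Delta)\big].
\end{align}
The function $\jmath_{\nu,p}(x)$ is the tilted information of~\cite{KV} with $\nu$ and $p$ left free. It is finite, continuous, and convex in $p$. Restricting the minimum to feasible channels shows that $L(\nu,q)\le R(\Delta|q)$.

\begin{lemma}\label{lem:gibbs}
For $\nu\ge0$, $\mu>0$, $p\in\PY$, and $q\in\PX$,
\begin{align}
G^{(\mu,\nu)}(p|P)-\nu\Delta&=\mu\log\av{P}{\e^{\jmath_{\nu,p}/\mu}},\label{eq:closed}\\
L(\nu,q)&=\min_{p'\in\PY}\av{q}{\jmath_{\nu,p'}}.\label{eq:blahut}
\end{align}
\end{lemma}

Eq.~\eqref{eq:closed} is the closed form used in~\cite{J}, and \eqref{eq:blahut} is the identity behind Blahut's algorithm~\cite{Blahut72}.

\subsubsection{Minimizing an exponential moment}
The next lemma takes the place of all the duality arguments.

\begin{lemma}\label{lem:tilt}
Let $\pi$ be a distribution on a finite set $\mathcal S$, and let $\mathcal K$ be a nonempty compact convex subset of a Euclidean space. For each $s\in\mathcal S$, let $g_k(s)$ be a real, continuous, convex function of $k\in\mathcal K$. Put
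\[
Z(\rho,k)=\av{\pi}{\e^{\rho g_k}},\qquad \rho\ge0,\ k\in\mathcal K.
\]
Suppose that each $g_k$ is positive at some point of the support of $\pi$. Then there is a distribution $\hat\pi$, with the same support as $\pi$, such that
\begin{align}
\e^{-D(\hat\pi\|\pi)}&=\min_{\rho\ge0,\,k\in\mathcal K}Z(\rho,k),\label{eq:div}\\
\av{\hat\pi}{g_k}&\ge0\quad\text{for all }k\in\mathcal K.\label{eq:pos}
\end{align}
\end{lemma}

The idea of this lemma is not new. The existence of weights satisfying \eqref{eq:pos} is a theorem of the alternative of the type of Fan, Glicksberg, and Hoffman~\cite{FGH}. Sums of exponentials are used to produce such weights in a proof of Gordan's theorem~\cite[Section~2.2]{BL} and in Rogers's construction of martingale measures~\cite{Rogers}. Eq.~\eqref{eq:div} is an instance of the duality for $I$-projections~\cite{Csiszar,BD}. We use none of these results.

\subsubsection{The parametric expression}
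Let
\begin{align}
V(\nu)=\inf_{\mu\ge0}\big[-\nu\Delta+\mu E+G^{(\mu,\nu)}(P)\big],\label{eq:V}
\end{align}
which is a finite number for each $\nu\ge0$.

\begin{theorem}[Jitsumatsu~\cite{J}]\label{thm:main}
Let $\mathcal X$ and $\mathcal Y$ be finite and $0\le d<\infty$. For every $P\in\PX$ and all real $E,\Delta\ge0$,
\begin{align}
&\RM(E|\Delta,P)\notag\\
&\quad=\sup_{\nu\ge0}\inf_{\mu\ge0}\big[-\nu\Delta+\mu E+G^{(\mu,\nu)}(P)\big],\label{eq:main}
\end{align}
where the common value may be $+\infty$.
\end{theorem}

\textit{Proof of ``$\ge$'':}
Fix $\nu\ge0$ and $r<V(\nu)$. Take $\pi=P$, $\mathcal K=\PY$, and $g_p=\jmath_{\nu,p}-r$. Putting $\mu=1/\rho$ in \eqref{eq:V} and using \eqref{eq:closed}, we get
\begin{align}
Z(\rho,p)\ge\e^{\rho(V(\nu)-r)-E}\label{eq:key}
\end{align}
for all $\rho>0$ and all $p$. This also holds at $\rho=0$, where $Z=1$. The right side is unbounded in $\rho$, so each $g_p$ is positive somewhere on the support of $P$, and Lemma~\ref{lem:tilt} yields a source $q=\hat\pi$. By \eqref{eq:div} and \eqref{eq:key}, $D(q\|P)\le E$. By \eqref{eq:blahut} and \eqref{eq:pos}, $L(\nu,q)\ge r$. Hence
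\[
\RM(E|\Delta,P)\ge R(\Delta|q)\ge L(\nu,q)\ge r.
\]
Let $r$ increase to $V(\nu)$, and take the supremum over $\nu$.

\textit{Proof of ``$\le$'':}
Fix $q$ with $D(q\|P)\le E$ and a real $r<R(\Delta|q)$. For each channel $W$, at least one of
\[
g_W(1)=I(q,W)-r,\qquad g_W(2)=d(q,W)-\Delta
\]
is positive. Apply Lemma~\ref{lem:tilt} with $\mathcal K=\PYX$ and $\pi$ uniform on $\{1,2\}$, and put $\nu=\hat\pi(2)/\hat\pi(1)$. Then \eqref{eq:pos} says that $r\le L(\nu,q)$. For all $\mu\ge0$ and $p\in\PY$,
\begin{align}
L(\nu,q)&\stackrel{\rm(a)}{\le}\av{q}{\jmath_{\nu,p}}+\mu\big(E-D(q\|P)\big)\notag\\
&\stackrel{\rm(b)}{\le}-\nu\Delta+\mu E+G^{(\mu,\nu)}(p|P).\label{eq:chain}
\end{align}
Step (a) uses \eqref{eq:blahut} and $D(q\|P)\le E$, and Step (b) is the definition \eqref{eq:G}. Thus $r\le V(\nu)$. Taking the supremum over $r$ and $q$ finishes the proof.\hfill\IEEEQED

\begin{remark}
In~\cite{J}, $\nu$ is introduced by Lagrange duality (Lemma~2 there), the optimizations over $p$ and $q$ are exchanged by Sion's theorem (Lemma~3), and $\mu$ is introduced by proving a value function concave and taking a supporting line (Property~3 and Lemma~5). Our first use of Lemma~\ref{lem:tilt} does the work of the last two steps at once, and our second use does the work of the first. The gain comes from treating $\rho=1/\mu$ and $p$ as one variable: the single inequality \eqref{eq:key} then provides both the existence of a minimizer and the bound $D(q\|P)\le E$. Only the calculations of Lemma~\ref{lem:gibbs} are common to the two proofs.
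\end{remark}

\begin{remark}
The first half of the proof and \eqref{eq:chain}, which is valid for every $\nu\ge0$, also identify the inner infimum:
\begin{align}
V(\nu)=\sup_{q:\,D(q\|P)\le E}L(\nu,q).\label{eq:fixed}
\end{align}
\end{remark}

\section{A Binary Example}
This section is not needed for the proof. It shows that neither the supremum nor the infimum in \eqref{eq:main} need be attained, which is why we worked with a level $r$ strictly below the value in question.

Take the binary source of Section~I with $\Delta=E=0$, so that $\RM(0|0,P)=h(\theta)$. With $c=1-\e^{-\nu}$ and $u=p(0)$,
\[
\jmath_{\nu,p}(0)=-\log(1-c+cu),\quad \jmath_{\nu,p}(1)=-\log(1-cu).
\]
By \eqref{eq:fixed} and \eqref{eq:blahut}, $V(\nu)=\min_p\av{P}{\jmath_{\nu,p}}$. Since $c<1$, the choice $u=\theta$ gives $V(\nu)<h(\theta)$. Hence no $\nu$ attains the supremum.

Now let $\nu>0$ and $\mu\ge0$. We have
\[
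G^{(\mu,\nu)}(p|P)\ge\av{P}{\jmath_{\nu,p}}\ge V(\nu).
\]
If $u\ne1/2$, then $\jmath_{\nu,p}$ is not constant, and the first inequality is strict. This follows from \eqref{eq:closed} and Jensen's inequality for $\mu>0$, and from \eqref{eq:G} for $\mu=0$. If $u=1/2$, the second inequality is strict, because the derivative of $\av{P}{\jmath_{\nu,p}}$ in $u$ is $c(1-2\theta)/(1-c/2)\ne0$ there. Hence no $\mu$ attains the infimum.

In particular, the finite supporting slope used in the proof of~\cite[Lemma~5]{J} need not exist at $E=0$. That lemma remains true at $E=0$, but it requires a passage to the limit $\mu\to\infty$. The proof above needs no such additional case.

\section{Proofs of Lemmas~\ref{lem:gibbs} and~\ref{lem:tilt}}\label{sec:proofs}

\textit{Proof of Lemma~\ref{lem:gibbs}:}
For a distribution $a$ and a real function $f$ on a finite set, Gibbs's formula states that
\begin{align}
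\log\av{a}{\e^f}=\max_b\big[\av{b}{f}-D(b\|a)\big].\label{eq:gibbs}
\end{align}
It holds because the left side exceeds the bracket by exactly $D(b\|a^*)$, where $a^*=a\e^f/\av{a}{\e^f}$. Taking $a=P$ and $f=\jmath_{\nu,p}/\mu$ gives \eqref{eq:closed}.

Next take $a=p$ and $f=\nu(\Delta-d(x,\cdot))$ for each $x$, write $W(\cdot|x)$ for $b$, and average with weights $q(x)$. This gives
\begin{align*}
\av{q}{\jmath_{\nu,p}}=\min_W\Big[&\sum_x q(x)D(W(\cdot|x)\|p)\\
&+\nu(d(q,W)-\Delta)\Big].
\end{align*}
The sum over $x$ equals $I(q,W)+D(qW\|p)$, where $qW$ is the output distribution. Minimizing over $p$ gives \eqref{eq:blahut}.\hfill\IEEEQED

\medskip
\textit{Proof of Lemma~\ref{lem:tilt}:}
Discard the points where $\pi$ vanishes. By compactness, there is a $\delta>0$ with $\max_s g_k(s)\ge\delta$ for all $k$. Thus $Z(\rho,k)\ge\e^{\rho\delta}\min_s\pi(s)$, and the continuous function $Z$ attains its minimum $Z^*$ at some point $(\rho,k)$. Define
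\[
\hat\pi(s)=\pi(s)\e^{\rho g_k(s)}/Z^*.
\]
Either $\rho=0$, or $0=\partial Z/\partial\rho=Z^*\av{\hat\pi}{g_k}$. In both cases
\[
D(\hat\pi\|\pi)=\rho\av{\hat\pi}{g_k}-\log Z^*=-\log Z^*,
\]
which is \eqref{eq:div}. For $l\in\mathcal K$ and $t>0$, put $k_t=(\rho k+tl)/(\rho+t)\in\mathcal K$. Convexity gives $(\rho+t)g_{k_t}\le\rho g_k+tg_l$, so
\[
1\le\frac{Z(\rho+t,k_t)}{Z^*}\le\av{\hat\pi}{\e^{tg_l}}=1+t\av{\hat\pi}{g_l}+O(t^2).
\]
Letting $t\downarrow0$ gives $\av{\hat\pi}{g_l}\ge0$, which is \eqref{eq:pos}.\hfill\IEEEQED

\begin{thebibliography}{99}

\bibitem{Marton}
K.~Marton, ``Error exponent for source coding with a fidelity criterion,'' \emph{IEEE Trans. Inform. Theory}, vol.~20, no.~2, pp.~197--199, 1974.

\bibitem{Ahlswede}
R.~Ahlswede, ``Extremal properties of rate-distortion functions,'' \emph{IEEE Trans. Inform. Theory}, vol.~36, no.~1, pp.~166--171, 1990.

\bibitem{Blahut74}
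R.~E. Blahut, ``Hypothesis testing and information theory,'' \emph{IEEE Trans. Inform. Theory}, vol.~20, no.~4, pp.~405--417, 1974.

\bibitem{Arimoto}
S.~Arimoto, ``Computation of random coding exponent functions,'' \emph{IEEE Trans. Inform. Theory}, vol.~22, no.~6, pp.~665--671, 1976.

\bibitem{ArikanMerhav}
E.~Ar{\i}kan and N.~Merhav, ``Guessing subject to distortion,'' \emph{IEEE Trans. Inform. Theory}, vol.~44, no.~3, pp.~1041--1056, 1998.

\bibitem{J}
Y.~Jitsumatsu, ``Computing the optimal error exponential function for fixed-length lossy coding in discrete memoryless sources,'' arXiv:2304.11558, 2023. Conference version: ``Computation of Marton's error exponent for discrete memoryless sources,'' in \emph{Proc. IEEE ISIT}, 2023, pp.~1372--1377.

\bibitem{Sion}
M.~Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8, no.~1, pp.~171--176, 1958.

\bibitem{J2}
Y.~Jitsumatsu, ``Computation of the optimal error exponent function for fixed-length lossy source coding in discrete memoryless sources,'' arXiv:2312.03784, 2023.

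\bibitem{Ye}
J.~Ye, S.~Wu, L.~Chen, W.~Zhang, H.~Wu, and H.~Wu, ``Efficient computation of Marton's error exponent via constraint decoupling,'' arXiv:2507.19816, 2025.

\bibitem{Rezaei}
F.~Rezaei, C.~D. Charalambous, and P.~A. Stavrou, ``Rate distortion function for a class of relative entropy sources,'' arXiv:1305.1230, 2013.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{HM}
E.~Haroutunian and B.~Mekoush, ``Estimates of optimal rates of codes with given error probability exponent for certain sources'' (in Russian), in \emph{6th Int. Symp. on Information Theory}, vol.~1, 1984, pp.~22--23.

\bibitem{HH}
A.~N. Harutyunyan and E.~A. Haroutunian, ``On properties of rate-reliability-distortion functions,'' \emph{IEEE Trans. Inform. Theory}, vol.~50, no.~11, pp.~2768--2773, 2004.

\bibitem{KV}
V.~Kostina and S.~Verd\'u, ``Fixed-length lossy compression in the finite blocklength regime,'' \emph{IEEE Trans. Inform. Theory}, vol.~58, no.~6, pp.~3309--3338, 2012.

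\bibitem{Blahut72}
R.~E. Blahut, ``Computation of channel capacity and rate-distortion functions,'' \emph{IEEE Trans. Inform. Theory}, vol.~18, no.~4, pp.~460--473, 1972.

\bibitem{FGH}
K.~Fan, I.~Glicksberg, and A.~J. Hoffman, ``Systems of inequalities involving convex functions,'' \emph{Proc. Amer. Math. Soc.}, vol.~8, pp.~617--622, 1957.

\bibitem{BL}
J.~M. Borwein and A.~S. Lewis, \emph{Convex Analysis and Nonlinear Optimization}, 2nd~ed. Springer, 2006.

\bibitem{Rogers}
L.~C.~G. Rogers, ``Equivalent martingale measures and no-arbitrage,'' \emph{Stochastics Stochastics Rep.}, vol.~51, pp.~41--49, 1994.

\bibitem{Csiszar}
I.~Csisz\'ar, ``Sanov property, generalized $I$-projection and a conditional limit theorem,'' \emph{Ann. Probab.}, vol.~12, no.~3, pp.~768--793, 1984.

\bibitem{BD}
B.~Bhattacharya and R.~L. Dykstra, ``A general duality approach to $I$-projections,'' \emph{J. Statist. Plann. Inference}, vol.~47, pp.~203--216, 1995.

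\end{thebibliography}

\end{document}
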